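\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\fN}{f_{\text{Nyq}}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\begin{document}

\title{Compressed Carrier and DOA Estimation with the Minimal Number of Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Joint spectrum sensing and direction of arrival (DOA) estimation can be carried out far below the Nyquist rate by giving each sensor of an array the same modulated wideband converter channel. The CaSCADE system of Stein, Yair, Cohen and Eldar recovers in this way the carriers, DOAs and waveforms of $M$ uncorrelated transmissions with distinct electronic angles, using $2M+1$ sensors. In this work, we first determine the minimal number of sensors for that model. For $M\geq3$, it is exactly $M+1$: a thinned L-shaped array achieves this number with a closed-form algorithm, and no planar array does better. The total sampling rate drops from $(2M+1)B$ to any rate above the Landau rate $MB$, where $B$ is the width of a band. We then remove the assumption on the electronic angles. A topological obstruction now forces every planar array to have at least $\lfloor 3M/2\rfloor$ sensors. For real-valued signals with $M$ bands, we prove that $3M/2$ sensors, or three per real transmission, are necessary and sufficient. For complex-valued signals, $2M+1$ sensors suffice, even if the transmissions are partially correlated.
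\end{abstract}

\section{Introduction}

Spectrum sensing locates the occupied bands of a received signal, and direction of arrival (DOA) estimation locates the transmitters that occupy them. A cognitive radio that performs both tasks can reuse a band in the directions where it is idle. The monitored spectrum is often too wide to be sampled at its Nyquist rate. This has motivated low rate schemes such as multicoset sampling \cite{FB,ME09} and the modulated wideband converter (MWC) \cite{ME10}.

Stein, Yair, Cohen and Eldar \cite{CaSCADE} combined the MWC with an L-shaped array. Every sensor of their CaSCADE system implements the same MWC channel, so no delay lines are needed. Their main result \cite[Theorem 4]{CaSCADE} states that $2M+1$ sensors determine the carriers, DOAs and waveforms of any $M$ uncorrelated transmissions with distinct electronic angles. It leaves open how many sensors are needed when the geometry may be chosen, and what happens when electronic angles coincide.

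Later works gain degrees of freedom in several ways. In \cite{Lv}, the MWC is attached to a coprime L-shaped array, and the spectrum and DOAs are estimated from the difference coarray. In \cite{LW}, a different sub-Nyquist receiver estimates the parameters of more sources than sensors. Recovering parameters from a covariance matrix does not, however, ensure that the waveforms can be separated. The receiver of \cite{Wang} recovers carriers, DOAs and power spectra with $N>M$ antennas. It needs a delay line at each antenna, and its guarantee rests on Kruskal's condition, which fails if two sampled autocorrelations are proportional. We are not aware of an exact sensor count for the model of \cite{CaSCADE}.

Uniqueness in array processing is closely tied to the linear independence of steering vectors \cite{WZ,Tan}. Ambiguities of linear arrays are studied in \cite{MP}, and those of thinned uniform linear arrays (ULAs) are characterized in \cite{Pes}. In two dimensions, $O(M\log M)$ fixed Fourier samples determine any $M$ point masses \cite{DKP}. A related topological problem asks for maps that send any $L$ points of the plane to independent vectors. Cohen and Handel \cite{CH} bound the target dimension from below using Stiefel--Whitney classes. The authors of \cite{BJJM} achieve dimension $2L-1$ by shrinking the domain and counting the limiting configurations. We borrow both strategies. However, the maps of \cite{BJJM} are general projections of polynomial maps, whereas we may only choose sensor positions.

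In this work, we first keep the model and front-end of \cite{CaSCADE} and show that, for $M\geq3$, the minimal number of sensors is $M+1$. The guarantee holds for every signal in the model, and the lower bound holds for every planar geometry. Allowing correlation between the transmissions costs exactly one more sensor.

Next, we allow arbitrary electronic angles. For $M\geq4$, L-shaped arrays then fail whatever their size. We prove that any array needs $\lfloor3M/2\rfloor$ sensors, and that $3M/2$ is the exact answer for real-valued signals with $M$ bands. The factor $3/2$ comes from the conjugate symmetry of steering vectors, which enters both the lower bound and the construction. For complex-valued signals we obtain the upper bound $2M+1$, and we do not close the remaining gap.

Section~\ref{sec:model} formulates the problem. Section~\ref{sec:thin} presents the thinned array and proves its optimality. Arbitrary electronic angles are treated in Section~\ref{sec:free}.

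\section{Joint Recovery Problem Formulation}
\label{sec:model}

\subsection{Signal Model}

The received signal consists of $m\leq M$ far-field transmissions $s_i(t)e^{j2\pi f_it}$ in the $xz$ plane. Each $s_i(t)$ is zero-mean, wide-sense stationary and bandlimited to $[-B/2,B/2]$. As in \cite{CaSCADE}, we assume $2MB<\fN$. The carriers satisfy
\begin{equation}\label{eq:carriers}
0<|f_i|\leq\frac{\fN-B}{2},\qquad |f_i-f_l|>B\quad(i\neq l).
\end{equation}
The value $f_i=0$ is excluded because it makes the direction unobservable. The angle of arrival (AOA) $\theta_i\in(-90^\circ,90^\circ]$ is measured from the $x$ axis. The pair $(f_i,\theta_i)$ is in one-to-one correspondence with the nonzero wave vector
\begin{equation}\label{eq:xi}
\bxi_i=(\alpha_i,\beta_i)=\frac{2\pi f_i}{c}(\cos\theta_i,\sin\theta_i),
\end{equation}
where $c$ is the speed of light. We call $\alpha_i$ and $\beta_i$ the electronic angles. Note that $\|\bxi_i\|\leq\Omega\triangleq\pi\fN/c$.

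\subsection{The MWC and CaSCADE}

Consider $N$ sensors at positions $\mathbf r_1,\dots,\mathbf r_N\in\mathbb R^2$. Throughout, $N$ is the total number of sensors. Each sensor multiplies its input by a common function $p(t)$ of period $1/f_p$, filters the product to $[-f_s/2,f_s/2]$ and samples at rate $f_s$. We take the minimal values $f_s=f_p=B$ and assume that the Fourier coefficients of $p(t)$ with index $|l|\leq\lceil\fN/2f_p\rceil$ are nonzero. Our sufficient conditions also hold for $f_s=f_p>B$.

In the narrowband model of \cite{CaSCADE}, the samples are
\begin{equation}\label{eq:model}
\mathbf v[k]=\mathbf A\mathbf w[k],\qquad k\in\mathbb Z.
\end{equation}
The $i$th column of $\mathbf A$ is the steering vector $\mathbf a(\bxi_i)$, with entries $a_n(\bxi)=e^{j\bxi\cdot\mathbf r_n}$. The spectrum of $w_i[k]$ is a cyclic shift of that of $s_i(t)$, with its two pieces scaled by known nonzero constants. Hence $f_i$ and $w_i$ determine $s_i$ \cite[Theorem 2]{CaSCADE}. Since $f_s=f_p=B$, inverting this operation also shows that every white sequence $w_i$ arises from an admissible $s_i$.

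We call $(\boldsymbol f,\boldsymbol\theta,\mathbf w)$ a \emph{scene}. We take $\mathbf w[k]$ to be wide-sense stationary, with covariance $\mathbf R_w=\mathbb E[\mathbf w[k]\mathbf w^H[k]]$ and powers $\sigma_i^2=(\mathbf R_w)_{ii}$.

\begin{definition}
The set $\mathcal M_2$ consists of the scenes for which $\mathbf R_w$ is diagonal and positive definite, the AOAs are distinct with $|\theta_i|<90^\circ$, and
\begin{equation}\label{eq:distinct}
\alpha_i\neq\alpha_l,\qquad\beta_i\neq\beta_l\qquad(i\neq l).
\end{equation}
The larger set $\mathcal M_2^+$ is obtained by allowing any positive definite $\mathbf R_w$.
\end{definition}

An array \emph{identifies} a set of scenes if any two scenes in the set that produce the same samples are equal, up to the order of the transmissions. Equalities between random variables hold almost surely. In these terms, \cite[Theorem 4]{CaSCADE} states that an L-shaped array with $2M+1$ sensors and spacing $d<c/\fN$ identifies $\mathcal M_2$.

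Our lower bounds use the fact that uncorrelatedness cannot compensate for a rank deficient steering matrix.

\begin{lem}\label{lem:rank}
Suppose that the columns of $\mathbf A$ are linearly dependent for some $(\boldsymbol f,\boldsymbol\theta)$. Then two different scenes with these carriers and AOAs, both with $\mathbf R_w=\mathbf I$, produce the same samples.
\end{lem}
\begin{IEEEproof}
Let $\mathbf A\mathbf b=\mathbf 0$ with $\|\mathbf b\|=1$, and let $\mathbf w[k]$ be white Gaussian with covariance $\mathbf I$. Set
\begin{equation}\label{eq:reflect}
\mathbf w'[k]=(\mathbf I-2\mathbf b\mathbf b^H)\mathbf w[k].
\end{equation}
The matrix in (\ref{eq:reflect}) is unitary, so $\mathbf w'$ is also white with covariance $\mathbf I$. Moreover, $\mathbf A\mathbf w'=\mathbf A\mathbf w$ and $\mathbf w'\neq\mathbf w$.
\end{IEEEproof}

For use in the lower bounds, we fix $B'>B$ with $2MB'<\fN$.

\section{Thinned L-Shaped Array}
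\label{sec:thin}

\subsection{System Description}

We place $M$ sensors on the $x$ axis at the points $(nd,0)$, where
\begin{equation}\label{eq:S}
n\in\mathcal S\triangleq\{0,1,\dots,M-2\}\cup\{M\},
\end{equation}
and a single sensor on the $z$ axis at $(0,d)$. With $\phi_i=e^{jd\alpha_i}$ and $\psi_i=e^{jd\beta_i}$, their samples are
\begin{equation}\label{eq:xz}
x_n[k]=\sum_{i=1}^m\phi_i^nw_i[k],\qquad z[k]=\sum_{i=1}^m\psi_iw_i[k].
\end{equation}
We write the first group as $\mathbf x[k]=\mathbf A_x\mathbf w[k]$.

\subsection{Choice of Parameters}

\subsubsection{Carrier, DOA and Signal Recovery}

The gap in (\ref{eq:S}) gives $M$ sensors all the correlation lags of a ULA with $M+1$ sensors, so covariance augmentation \cite{PBH} applies. The danger is that $\mathbf A_x$ becomes singular. For one omitted sensor, this happens when one coefficient of the annihilating polynomial vanishes (see \cite{Pes}). Halving the spacing of \cite{CaSCADE} rules this out.

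\begin{thm}\label{thm:thin}
Consider the thinned array of $M+1$ sensors. If:
\begin{itemize}
\item (c1) $M\geq3$
\item (c2) $d<\frac{c}{2\fN}$,
\end{itemize}
then the array identifies $\mathcal M_2$.
\end{thm}
\begin{IEEEproof}
By (c2), $|d\alpha_i|$ and $|d\beta_i|$ are less than $\pi/2$. Thus $(\phi_i,\psi_i)$ determines $\bxi_i$, and $\operatorname{Re}\phi_i>0$. By (\ref{eq:distinct}), the $\phi_i$ are distinct.

Every $l\in\{0,\dots,M\}$ equals $n-n'$ for some $n,n'\in\mathcal S$. For $l\neq M-1$ take $(n,n')=(l,0)$. For $l=M-1$ take $(M,1)$, which is allowed by (c1). Since $\mathbf R_w$ is diagonal, the samples determine
\begin{equation}\label{eq:rho}
\rho_l=\mathbb E\big[x_n[k]\bar x_{n'}[k]\big]=\sum_i\sigma_i^2\phi_i^l,\qquad\rho_{-l}=\bar\rho_l.
\end{equation}
They therefore determine the Toeplitz matrix
\begin{equation}\label{eq:T}
\mathbf T=[\rho_{a-b}]_{a,b=0}^M=\mathbf V\mathbf R_w\mathbf V^H,
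\end{equation}
where $\mathbf V$ has columns $[1,\phi_i,\dots,\phi_i^M]^T$. Any $M+1$ or fewer such vectors with distinct generators are independent. Hence $[1,\phi,\dots,\phi^M]^T$ lies in the range of $\mathbf T$ exactly when $\phi$ is one of the $\phi_i$. This determines $m$ and $\mathbf A_x$.

We next show that $\mathbf A_x$ has full column rank. If $m<M$, its first $m$ rows form an invertible Vandermonde matrix. Suppose that $m=M$ and that $\mathbf A_x$ is singular. Then a nonzero polynomial $\sum_{n\in\mathcal S}\gamma_n\phi^n$ vanishes at every $\phi_i$. It has degree at most $M$, so it is a scalar multiple of $\prod_i(\phi-\phi_i)$. Its coefficient of $\phi^{M-1}$ is zero, which gives $\sum_i\phi_i=0$. This contradicts $\operatorname{Re}\phi_i>0$.

Consequently, (\ref{eq:xz}) yields
\begin{equation}\label{eq:wpsi}
\begin{aligned}
\mathbf w[k]&=\mathbf A_x^\dagger\mathbf x[k],\\
[\psi_1,\dots,\psi_m]&=\mathbb E\big[z[k]\mathbf w^H[k]\big]\mathbf R_w^{-1}.
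\end{aligned}
\end{equation}
Each $\psi_i$ is obtained with the same index as $\phi_i$ and $w_i$, so the scene is determined.
\end{IEEEproof}

Pairing through an additional linear system, as in (\ref{eq:wpsi}), is familiar from multivariate exponential analysis \cite{CL}. The same step handles correlated transmissions once the gap is filled.

\begin{prop}\label{prop:corr}
Let $d<c/\fN$. The $M+2$ sensors at $(0,d)$ and $(nd,0)$, $0\leq n\leq M$, identify $\mathcal M_2^+$.
\end{prop}
\begin{IEEEproof}
Now $|d\alpha_i|,|d\beta_i|<\pi$, so the $\phi_i$ are still distinct and $(\phi_i,\psi_i)$ still determines $\bxi_i$. We have $\mathbf A_x=\mathbf V$, and the covariance of $\mathbf x[k]$ has the same range as $\mathbf V$. This determines the $\phi_i$ as before, and (\ref{eq:wpsi}) applies.
\end{IEEEproof}

\subsubsection{Minimal Number of Sensors}

Both counts are optimal among all planar geometries. The proof makes two rows of $\mathbf A$ proportional, a device used for linear arrays in \cite{MP}.

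\begin{thm}\label{thm:lower}
A planar array that identifies $\mathcal M_2$ has $N\geq M+1$ sensors. One that identifies $\mathcal M_2^+$ has $N\geq M+2$ sensors.
\end{thm}
\begin{IEEEproof}
We may assume that the positions are distinct. Suppose first that they lie on one line. Take a scene in $\mathcal M_2$ with white $\mathbf w$ and strict inequalities in (\ref{eq:carriers}), and move $\bxi_1$ slightly in the direction normal to this line. This multiplies $\mathbf a(\bxi_1)$ by a unimodular scalar, which can be absorbed into $w_1$. The array therefore identifies neither set.

Otherwise, some difference $\mathbf r_n-\mathbf r_l$ is parallel to neither axis, because a triangle cannot have all three sides parallel to the axes. Let $\mathbf e$ be the unit vector orthogonal to this difference with positive first entry. Its second entry is nonzero. Let $\mathbf e^\perp$ be a unit normal to $\mathbf e$, and define
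\[
\bxi_i=\frac{2\pi}{c}\Big(i-\frac12\Big)B'\,\mathbf e+\eta\,\mathbf e^\perp,\qquad1\leq i\leq M.
\]
For small $\eta>0$, the inequalities in (\ref{eq:carriers}) hold strictly and $\alpha_i>0$. The wave vectors lie on the line $\mathcal L=\mathbb R\mathbf e+\eta\mathbf e^\perp$, which is parallel to neither axis and misses the origin. Hence (\ref{eq:distinct}) holds and the AOAs are distinct.

The ratio $a_n(\bxi)/a_l(\bxi)$ is constant on $\mathcal L$. All vectors $\mathbf a(\bxi)$ with $\bxi\in\mathcal L$ thus belong to one subspace $\mathcal H$ of dimension $N-1$. If $N\leq M$, the columns of $\mathbf A$ are dependent, and Lemma~\ref{lem:rank} shows that neither set is identified.

Finally, let $N=M+1$. Moving $\bxi_1$ slightly along $\mathcal L$ gives a second admissible configuration, with steering matrix $\mathbf A'$. If $\mathbf A$ or $\mathbf A'$ has dependent columns, Lemma~\ref{lem:rank} applies. Otherwise, the columns of each form a basis of $\mathcal H$, so $\mathbf A=\mathbf A'\mathbf G$ with $\mathbf G$ invertible. For white $\mathbf w$ with covariance $\mathbf I$, the sequences $\mathbf w$ and $\mathbf G\mathbf w$ define two different scenes of $\mathcal M_2^+$ with the same samples.
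\end{IEEEproof}

\subsubsection{Minimal Sampling Rate}

The thinned array has total rate $(M+1)B$. The sensor on the $z$ axis enters (\ref{eq:wpsi}) only through a correlation at lag zero. The proof of Theorem~\ref{thm:thin} is therefore unchanged if this sensor keeps one sample in every $D$. The total rate is then $(M+1/D)B$, which approaches the Landau rate $MB$ \cite{Landau} as $D$ grows. This does not conflict with the bound $2MB$ of \cite{ME09}, which concerns signals with no statistical structure.

\subsection{Reconstruction Method}

Algorithm~\ref{algo} implements the proof of Theorem~\ref{thm:thin} using ESPRIT \cite{ESPRIT}. In step 2 we have $\mathbf U=\mathbf V\mathbf G$ for some invertible $\mathbf G$. The first $M$ rows of $\mathbf V$ have full column rank, so $\mathbf U_1^\dagger\mathbf U_2=\mathbf G^{-1}\operatorname{diag}(\phi_i)\mathbf G$. The algorithm is thus exact when the correlations are.

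\begin{algorithm}
\caption{Thinned Array ESPRIT}\label{algo}
\textbf{Input:} the samples $\mathbf x[k]$, $z[k]$ and their correlations.\\
\textbf{Output:} $\boldsymbol f$, $\boldsymbol\theta$ and $\mathbf w$.
\begin{enumerate}
\item Form $\mathbf T$ from (\ref{eq:rho})--(\ref{eq:T}).
\item Compute a basis $\mathbf U$ of its range. Let $\mathbf U_1$ and $\mathbf U_2$ be the first and last $M$ rows of $\mathbf U$.
\item Take the $\phi_i$ to be the eigenvalues of $\mathbf U_1^\dagger\mathbf U_2$.
\item Compute $\mathbf w[k]$ and the $\psi_i$ from (\ref{eq:wpsi}).
\item Set $\bxi_i=(\angle\phi_i,\angle\psi_i)/d$ and invert (\ref{eq:xi}).
\end{enumerate}
\end{algorithm}

\subsection{Comparison with CaSCADE}

The thinned array saves $M$ sensors and never uses the condition $\beta_i\neq\beta_l$. In exchange, its spacing is halved and its aperture along the $z$ axis is a single step, which may reduce accuracy in noise. The array of Proposition~\ref{prop:corr} is a subarray of CaSCADE with the original spacing. It saves $M-1$ sensors and tolerates correlation.

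\section{Recovery with Arbitrary Electronic Angles}
\label{sec:free}

Transmissions in well separated bands may still share an electronic angle, and the receiver has no control over this event. We now remove assumption (\ref{eq:distinct}).

\subsection{Signal Model}

\begin{definition}
The set $\mathcal M_3$ consists of all scenes with diagonal positive definite $\mathbf R_w$, and $\mathcal M_3^+$ of all scenes with positive definite $\mathbf R_w$. In both sets, the AOAs are arbitrary elements of $(-90^\circ,90^\circ]$. For $M=2K$, the set $\mathcal M_3^{\mathbb R}$ consists of the scenes in $\mathcal M_3$ whose bands occur in pairs $(f_i,\theta_i,w_i)$ and $(-f_i,\theta_i,\bar w_i)$.
\end{definition}

The last set describes up to $K$ real-valued transmissions, received with a real mixing function $p(t)$. Each of them contributes two bands, with wave vectors $\pm\bxi_i$.

For $M\geq4$, no array contained in the two axes identifies $\mathcal M_3$. Indeed, $(e^{jax}-e^{-jax})(e^{jbz}-1)$ vanishes on both axes, so the steering vectors at $(\pm a,0)$ and $(\pm a,b)$ are dependent. We can choose $a$ and $b$ so that the carriers are $\pm B'$ and $\pm2B'$, and apply Lemma~\ref{lem:rank}.

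\subsection{Minimal Number of Sensors}

We use the following facts from \cite{MS}. A real vector bundle $E$ has a total Stiefel--Whitney class $\mathrm{sw}(E)$ in the mod $2$ cohomology of its base. This class equals $1$ for a trivial bundle, is multiplicative under direct sums, and has no term of degree above the rank of $E$. The mod $2$ cohomology ring of a product of $K$ circles is $\mathbb F_2[t_1,\dots,t_K]/(t_1^2,\dots,t_K^2)$. The M\"obius bundle pulled back from the $i$th circle has class $1+t_i$.

\begin{thm}\label{thm:top}
A planar array that identifies $\mathcal M_3$ has $N\geq\lfloor3M/2\rfloor$ sensors. For even $M$, the same bound holds if the array identifies $\mathcal M_3^{\mathbb R}$.
\end{thm}
\begin{IEEEproof}
The case $M=1$ is trivial, so let $K=\lfloor M/2\rfloor\geq1$. For arbitrary real angles $\vartheta_1,\dots,\vartheta_K$, put
\[
\bxi_i=\frac{2\pi}{c}\,iB'(\cos\vartheta_i,\sin\vartheta_i).
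\]
Let $\mathbf c_i,\mathbf s_i\in\mathbb R^N$ be the real and imaginary parts of $\mathbf a(\bxi_i)$. We claim that these $2K$ vectors, together with the all-ones vector if $M$ is odd, are linearly independent.

Let $M$ be even. It suffices to assume that the array identifies $\mathcal M_3^{\mathbb R}\subset\mathcal M_3$. The wave vectors $\pm\bxi_i$ have carriers $\pm iB'$, which satisfy (\ref{eq:carriers}). Their steering matrix obeys $\bar{\mathbf A}=\mathbf A\mathbf J$, where the permutation $\mathbf J$ exchanges the two members of each pair. Suppose that $\mathbf A$ has a null vector $\mathbf b_0\neq\mathbf 0$. Then $\mathbf b_0+\mathbf J\bar{\mathbf b}_0$ and $j(\mathbf b_0-\mathbf J\bar{\mathbf b}_0)$ are null vectors, not both zero. Hence there is a unit null vector with $\mathbf J\bar{\mathbf b}=\mathbf b$.

Build $\mathbf w$ from $K$ independent white circular Gaussian sequences of unit variance and their conjugates. Then $\mathbf R_w=\mathbf I$ and $\mathbf b^H\mathbf w[k]$ is real, so (\ref{eq:reflect}) preserves the conjugate pairing. We obtain two different scenes of $\mathcal M_3^{\mathbb R}$ with equal samples, a contradiction. Since $\mathbf a(\pm\bxi_i)=\mathbf c_i\pm j\mathbf s_i$, the claim follows.

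Let $M$ be odd. Shift the $M$ vectors $\mathbf 0,\pm\bxi_1,\dots,\pm\bxi_K$ by $(0,\eta)$ with small $\eta>0$. The carriers $\pm iB'$ keep their signs and change by at most $c\eta/2\pi$, and the remaining carrier is $c\eta/2\pi$. Thus (\ref{eq:carriers}) holds, and the shifted steering vectors are independent by Lemma~\ref{lem:rank}. A common shift only multiplies the rows of $\mathbf A$ by nonzero scalars, so the claim follows again.

Replacing $\vartheta_i$ by $\vartheta_i+\pi$ preserves $\mathbf c_i$ and changes the sign of $\mathbf s_i$. The span of our $M$ vectors is therefore a subbundle $E$, of rank $M$, of the trivial bundle with fiber $\mathbb R^N$ over $(\mathbb R/\pi\mathbb Z)^K$. Each $\mathbf s_i$ spans the M\"obius bundle of the $i$th circle, and the other vectors span trivial bundles. Hence $\mathrm{sw}(E)=\prod_i(1+t_i)$. Since $E\oplus E^\perp$ is trivial and $(1+t_i)^2=1$,
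\[
\mathrm{sw}(E^\perp)=\prod_{i=1}^K(1+t_i).
\]
The term $t_1\cdots t_K$ is nonzero and has degree $K$. The rank $N-M$ of $E^\perp$ is thus at least $K$.
\end{IEEEproof}

Note that this proof uses the whole range of directions, including $\theta=90^\circ$.

\subsection{System Description}

Choose $\mathbf q_1,\dots,\mathbf q_N\in\mathbb R^2$ whose $2N$ coordinates are algebraically independent over $\mathbb Q$. We call such a shape \emph{generic}. Almost every shape is generic, since there are only countably many polynomials with rational coefficients. The sensors are placed at
\begin{equation}\label{eq:generic}
\mathbf r_n=\epsilon\mathbf q_n,
\end{equation}
where $\epsilon>0$ plays the role of the spacing $d$.

\subsection{Small Aperture Analysis}

A dependence among steering vectors is an exponential sum in $\mathbf r=(x,z)$ that vanishes at the sensors. Following the strategy of \cite{BJJM}, we let $\epsilon\to0$ and count the parameters of the limiting functions.

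We call a finite dimensional space $V\subset\mathbb C[x,z]$ \emph{invariant} if it is closed under $\partial_x$ and $\partial_z$. We call it \emph{balanced} if it is the direct sum of a space of even polynomials and a space of odd polynomials of equal dimensions. Parity refers to the map $\mathbf r\mapsto-\mathbf r$.

\begin{lem}\label{lem:limit}
For $\nu=1,2,\dots$, let $g_\nu\neq0$ be a linear combination of $L$ exponentials $e^{j\bxi\cdot\mathbf r}$ with distinct wave vectors, all of which tend to $\mathbf 0$ as $\nu\to\infty$. Suppose that every $g_\nu$ vanishes on a fixed set $\mathcal Z\subset\mathbb R^2$. Then there is an invariant space $V$ of dimension $L$, consisting of polynomials of degree less than $L$, with a nonzero element $g$ that vanishes on $\mathcal Z$.

If the wave vectors are nonzero and occur in opposite pairs, then $V$ can be taken balanced. If in addition every $g_\nu$ is even, then $g$ can be taken even.
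\end{lem}
\begin{IEEEproof}
Let $V_\nu$ be the span of the $L$ exponentials, and write their wave vectors as $(\alpha_i,\beta_i)$. For $0\leq a\leq L$, the operator
\[
\prod_{i\leq a}(\partial_x-j\alpha_i)\prod_{i>a}(\partial_z-j\beta_i)
\]
annihilates $V_\nu$. On $V_\nu$, each derivative of order $L$ is thus a combination of lower order derivatives, with coefficients that tend to zero.

For an element of $V_\nu$, let $\mathbf u(\mathbf r)$ be the vector of all its derivatives of order less than $L$. Then $\partial_x\mathbf u=\mathbf C_\nu\mathbf u$ and $\partial_z\mathbf u=\mathbf D_\nu\mathbf u$ for constant matrices $\mathbf C_\nu,\mathbf D_\nu$, so that
\begin{equation}\label{eq:ode}
\mathbf u(x,z)=e^{x\mathbf C_\nu}e^{z\mathbf D_\nu}\mathbf u(\mathbf 0).
\end{equation}
These matrices converge to those obtained by setting all derivatives of order $L$ to zero. Hence, whenever the vectors $\mathbf u(\mathbf 0)$ converge, the functions converge pointwise to the polynomial of degree less than $L$ with the limiting derivatives at the origin.

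By (\ref{eq:ode}), the vectors $\mathbf u(\mathbf 0)$ of the elements of $V_\nu$ form a space $U_\nu$ of dimension $L$. Pass to a subsequence along which orthonormal bases of $U_\nu$ converge. Let $U$ be the limit space and $V$ the corresponding space of polynomials. Since $U_\nu$ is preserved by $\mathbf C_\nu$ and $\mathbf D_\nu$, the space $U$ is preserved by their limits. Thus $V$ is invariant. Scale $g_\nu$ so that its vector $\mathbf u(\mathbf 0)$ has unit norm. A further subsequence converges to a nonzero $g\in V$ that vanishes on $\mathcal Z$.

In the paired case, $V_\nu$ is spanned by $L/2$ cosines and $L/2$ sines. Their vectors $\mathbf u(\mathbf 0)$ are supported on the derivatives of even and of odd order, respectively. Choosing the orthonormal bases within these two parts makes $V$ balanced. Finally, a limit of even functions is even.
\end{IEEEproof}

Scale a nonzero polynomial $g$ so that one of its coefficients is $1$. Let $\tau(g)$ be the transcendence degree over $\mathbb Q$ of the field generated by its coefficients. The next lemma bounds $\tau(g)$ using the description of invariant spaces by commuting matrices (see \cite{Nak}). Part (i) is a form of the classical dimension bound for the punctual Hilbert scheme \cite{Bri}. Parts (ii) and (iii) give the savings due to symmetry.

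\begin{lem}\label{lem:count}
Let $g\neq0$ belong to an invariant space $V$ of dimension $L$. Then:
\begin{itemize}
\item[(i)] $\tau(g)\leq2L-2$.
\item[(ii)] If $V$ is balanced, then $\tau(g)\leq3L/2-1$.
\item[(iii)] If $V$ is balanced, $g$ is even and $g(\mathbf 0)=0$, then $\tau(g)\leq L-2$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
In a basis of $V$, the operators $\partial_x,\partial_z$ are commuting nilpotent matrices $\mathbf X,\mathbf Z$. Let the row vector $\mathbf h$ represent evaluation at the origin, and let $\mathbf g$ be the coordinate vector of $g$. Taylor's formula gives
\begin{equation}\label{eq:real}
g(x,z)=\mathbf h\exp(x\mathbf X+z\mathbf Z)\mathbf g.
\end{equation}
A polynomial whose derivatives all vanish at the origin is zero, so
\begin{equation}\label{eq:obs}
\operatorname{span}\{\mathbf h\mathbf X^a\mathbf Z^b:a,b\geq0\}=\mathbb C^{1\times L}.
\end{equation}
Choose the basis so that $\mathbf X$ is in Jordan form. From now on, $\mathbf X$ is a fixed matrix of zeros and ones.

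(i) Let $\mathcal C$ be the algebra of matrices that commute with $\mathbf X$, and let $s=\dim\mathcal C$. Let $\mathcal Q$ be the set of all triples $(\mathbf Z,\mathbf h,\mathbf g)$ such that $\mathbf Z\in\mathcal C$ is nilpotent and (\ref{eq:obs}) holds. The identity belongs to $\mathcal C$ and is not nilpotent, so $\dim\mathcal Q\leq s-1+2L$. Formula (\ref{eq:real}) is a polynomial map from $\mathcal Q$ onto a set $\mathcal G$ of polynomials. Both $\mathcal Q$ and this map are defined over $\mathbb Q$.

The invertible elements $\mathbf S\in\mathcal C$ form a group of dimension $s$. It acts on $\mathcal Q$ by
\[
(\mathbf Z,\mathbf h,\mathbf g)\mapsto(\mathbf S\mathbf Z\mathbf S^{-1},\mathbf h\mathbf S^{-1},\mathbf S\mathbf g),
\]
without changing (\ref{eq:real}). If $\mathbf S$ fixes a triple, it fixes every row $\mathbf h\mathbf X^a\mathbf Z^b$, and $\mathbf S=\mathbf I$ by (\ref{eq:obs}). Every fiber of $\mathcal Q\to\mathcal G$ therefore has dimension at least $s$, so $\dim\mathcal G\leq\dim\mathcal Q-s$.

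The coordinates of a point on a variety defined over $\mathbb Q$ have transcendence degree at most the dimension of that variety. The set $\mathcal G$ contains $tg$ for every scalar $t$. If $t$ is transcendental over the coefficients of $g$, then the coefficients of $tg$ have transcendence degree $\tau(g)+1$. Hence
\begin{equation}\label{eq:tau}
\tau(g)\leq\dim\mathcal Q-s-1,
\end{equation}
which proves (i).

(ii) The kernels and images of the powers of $\partial_x$ on $V$ split into even and odd parts. We can therefore choose the Jordan basis so that each of its elements is even or odd. Let $\mathcal E$ and $\mathcal O$ be the spaces of matrices that preserve and reverse parity, respectively. Both have dimension $L^2/2$, and $\mathbf X,\mathbf Z\in\mathcal O$.

The commutator with $\mathbf X$ defines maps $\mathcal E\to\mathcal O$ and $\mathcal O\to\mathcal E$. The trace pairing is nondegenerate on each of $\mathcal E$ and $\mathcal O$, and
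\[
\operatorname{tr}([\mathbf X,\mathbf S]\mathbf Y)=-\operatorname{tr}(\mathbf S[\mathbf X,\mathbf Y]),\qquad\mathbf S\in\mathcal E,\ \mathbf Y\in\mathcal O.
\]
The two maps are thus transposes up to sign and have the same rank. Their kernels $\mathcal C\cap\mathcal E$ and $\mathcal C\cap\mathcal O$ have a common dimension, which we now denote by $s$.

Repeat the argument of (i), restricting $\mathbf Z$ to $\mathcal C\cap\mathcal O$ and $\mathbf S$ to $\mathcal C\cap\mathcal E$. Odd polynomials vanish at the origin, so we also restrict $\mathbf h$ to the $L/2$ even coordinates. Then $\dim\mathcal Q\leq s+L/2+L$, and (\ref{eq:tau}) gives (ii).

(iii) Restrict $\mathbf g$ to the even coordinates as well, and impose the nontrivial equation $\mathbf h\mathbf g=0$. These conditions are preserved by the group action and by scaling $\mathbf g$. Now $\dim\mathcal Q\leq s+L-1$, and (\ref{eq:tau}) gives (iii).
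\end{IEEEproof}

\subsection{Recovery Conditions}

We first establish the required independence properties. All wave vectors below have norm at most $\Omega$.

\begin{prop}\label{prop:indep}
Fix $L,K\geq1$ and a generic shape. For all sufficiently small $\epsilon$, the array (\ref{eq:generic}) has the following properties.
\begin{itemize}
\item[(i)] If $N\geq2L-1$, any $L$ steering vectors with distinct wave vectors are linearly independent.
\item[(ii)] If $N\geq3K$, the vectors $\mathbf a(\pm\bxi_1),\dots,\mathbf a(\pm\bxi_K)$ are linearly independent whenever the $2K$ vectors $\pm\bxi_i$ are distinct.
\item[(iii)] If $N\geq3K$, the matrices
\[
\big[\cos(\bxi_i\cdot(\mathbf r_n-\mathbf r_l))\big]_{n,l=1}^N,\qquad1\leq i\leq2K,
\]
are linearly independent whenever the $4K$ vectors $\pm\bxi_i$ are distinct.
\end{itemize}
\end{prop}
\begin{IEEEproof}
Suppose that (i) or (ii) fails along a sequence $\epsilon_\nu\to0$. Each dependence is a nonzero exponential sum that vanishes at $\mathbf q_1,\dots,\mathbf q_N$, with wave vectors of norm at most $\epsilon_\nu\Omega$. Lemma~\ref{lem:limit} gives a nonzero polynomial $g$ that vanishes at these points. By Lemma~\ref{lem:count}, $\tau(g)\leq2L-2$ in case (i) and $\tau(g)\leq3K-1$ in case (ii). In both cases $\tau(g)<N$.

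Since $g(\mathbf q_n)=0$, the two coordinates of $\mathbf q_n$ have transcendence degree at most one over the coefficient field of $g$. Genericity then implies $2N\leq\tau(g)+N$, a contradiction.

Suppose now that (iii) fails along such a sequence. Apply Lemmas~\ref{lem:limit} and~\ref{lem:count} with $4K$ exponentials. We obtain a nonzero even polynomial $g$ that vanishes at all differences $\mathbf q_n-\mathbf q_l$, including $\mathbf 0$, and satisfies
\begin{equation}\label{eq:deg}
\deg g\leq4K-2,\qquad\tau(g)\leq4K-2.
\end{equation}
We will show that $g$ vanishes on too many lines.

Let $F\subset\mathbb C$ be the algebraic closure of the coefficient field of $g$, and put $\mathbf t_n=\mathbf q_n-\mathbf q_1$. The coordinates of $\mathbf t_2,\dots,\mathbf t_N$ have transcendence degree over $F$ at least
\[
2(N-1)-(4K-2)\geq2K.
\]
Select $2K$ of these coordinates that are algebraically independent over $F$. No two belong to the same point, because $g(\mathbf t_n)=0$. Let $\mathcal I$ be the resulting set of $2K$ indices. For $n\in\mathcal I$, let $\Gamma_n\subset\mathbb C^2$ be the curve defined by an irreducible factor of $g$ in $F[x,z]$ that vanishes at $\mathbf t_n$.

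For distinct $n,l\in\mathcal I$, the point $(\mathbf t_n,\mathbf t_l)$ has transcendence degree two over $F$. It is thus a generic point of the irreducible surface $\Gamma_n\times\Gamma_l$. The polynomial $g(\mathbf t-\mathbf t')$ has coefficients in $F$ and vanishes at this point, so it vanishes on the whole surface. If $\Gamma_n$ and $\Gamma_l$ had nonparallel tangents at two smooth points, the differences $\mathbf t-\mathbf t'$ would fill an open set, forcing $g=0$. Hence all the $\Gamma_n$ are lines with a common direction $\mathbf e\in\mathbb C^2$. It follows that $g$ vanishes on the lines
\begin{equation}\label{eq:lines}
\mathbf t_n-\mathbf t_l+\mathbb C\mathbf e,\qquad n\neq l,\quad n,l\in\mathcal I\cup\{1\},
\end{equation}
where the case $n=1$ uses that $g$ is even.

Let $\lambda$ be a linear form with kernel $\mathbb C\mathbf e$. By genericity, two different pairs of sensors never have parallel differences. So at most one pair among the $2K+1$ numbers $\lambda(\mathbf t_n)$, $n\in\mathcal I\cup\{1\}$, coincides. Any $a$ distinct complex numbers have at least $2a-2$ distinct nonzero differences, as is seen by subtracting the lexicographically smallest from the others and changing signs.

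If no pair coincides, (\ref{eq:lines}) therefore contains at least $4K$ distinct lines. If one pair coincides, it contains the line $\mathbb C\mathbf e$ and at least $4K-2$ others. In either case $\deg g\geq4K-1$, contradicting (\ref{eq:deg}).
\end{IEEEproof}

The proposition also covers smaller collections of wave vectors, since these can be enlarged to the stated size.

\begin{thm}\label{thm:free}
Consider the array (\ref{eq:generic}) with a generic shape. There is $\epsilon_0>0$, depending only on the shape, $M$ and $\Omega$, such that for $0<\epsilon<\epsilon_0$:
\begin{itemize}
\item[(a)] if $M$ is even and $N\geq3M/2$, the array identifies $\mathcal M_3^{\mathbb R}$;
\item[(b)] if $N\geq2M+1$, the array identifies $\mathcal M_3^+$.
\end{itemize}
In particular, the minimal number of sensors that identifies $\mathcal M_3^{\mathbb R}$ is exactly $3M/2$.
\end{thm}
\begin{IEEEproof}
(a) Let $M=2K$. For a scene in $\mathcal M_3^{\mathbb R}$,
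\[
\mathbb E\big[v_n[k]\bar v_l[k]\big]=\sum_i2\sigma_i^2\cos(\bxi_i\cdot(\mathbf r_n-\mathbf r_l)),
\]
with one term for each pair $\pm\bxi_i$. Two scenes with the same samples have the same covariance, and together they involve at most $2K$ pairs. By Proposition~\ref{prop:indep}(iii), they have the same wave vectors. By Proposition~\ref{prop:indep}(ii), their common steering matrix has full column rank, so (\ref{eq:model}) determines $\mathbf w$. Minimality follows from Theorem~\ref{thm:top}.

(b) The covariance $\mathbf A\mathbf R_w\mathbf A^H$ has the same range as $\mathbf A$. By Proposition~\ref{prop:indep}(i) with $L=M+1$, this range contains $\mathbf a(\bxi)$ only if $\bxi$ is a wave vector of the scene. The same result shows that $\mathbf A$ has full column rank, so $\mathbf w$ is determined as well.
\end{IEEEproof}

Table~\ref{tab} collects the results.

\begin{table}[h]
\centering
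\caption{Number of sensors for identification, $M\geq3$}\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
Model & Guarantee of \cite{CaSCADE} & Necessary & Sufficient\\
\hline\hline
$\mathcal M_2$ & $2M+1$ & $M+1$ & $M+1$\\
$\mathcal M_2^+$ & none & $M+2$ & $M+2$\\
$\mathcal M_3^{\mathbb R}$ & none & $3M/2$ & $3M/2$\\
$\mathcal M_3$, $\mathcal M_3^+$ & none & $\lfloor3M/2\rfloor$ & $2M+1$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

We studied how many sensors with identical MWC front-ends are needed to recover carriers, DOAs and waveforms. In the CaSCADE model with $M\geq3$, the answer is $M+1$, and the total rate can approach the Landau rate. Without any assumption on the electronic angles, real-valued signals require exactly three sensors per transmission.

Two questions remain open. For complex-valued signals with arbitrary electronic angles, we have only placed the minimum between $\lfloor3M/2\rfloor$ and $2M+1$. In addition, our results concern noiseless identification. Theorem~\ref{thm:free} gives no explicit value of $\epsilon_0$, and small apertures are poorly conditioned, so robust recovery in that setting may need more sensors.

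\end{document}
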